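\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Definition}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\dd}{\mathbf d}
\newcommand{\Val}{\mathbf V}
\newcommand{\Law}{\mathcal L}
\newcommand{\PP}{\mathcal P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\1}{\mathbf 1}

\begin{document}
\title{Fleming--Souganidis strategies versus pathwise strategies\\
\large in stochastic differential games with asymmetric information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-sum stochastic differential games with finitely many private types on both sides, played in Fleming--Souganidis strategies with delay. The data are bounded, Lipschitz continuous and satisfy Isaacs' condition. They may depend on the law of the state, and the diffusion may be degenerate and controlled by both players. We prove that the game has a value. This value can differ from the one obtained with the pathwise strategies of Cardaliaguet and Rainer: it is the limit, as $n\to\infty$, of pathwise games played on $n$ copies of the system. For the usual, law-independent data and a single informed player, it is given by an optimization over revelation schemes independent of the noise.
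\end{abstract}

\section{Introduction.}

This paper compares two notions of strategy for two-player zero-sum stochastic differential games. The state solves an equation driven by a Brownian motion and controlled by both players. Player I minimizes a terminal cost which Player II maximizes. As in the repeated games of Aumann and Maschler \cite{AM}, each player privately knows a parameter of this cost, called his type.

For deterministic games, a strategy in the sense of Varaiya \cite{Va}, Roxin \cite{Ro} and Elliott--Kalton \cite{EK} is a nonanticipative map between controls. Cardaliaguet \cite{Ca} used such maps, with a delay, to obtain a value under asymmetric information. Fleming and Souganidis \cite{FS} carried the definition over to stochastic games by letting the map act on adapted processes. We speak of \emph{FS strategies}.

Cardaliaguet and Rainer \cite{CR09,CR13} pointed out that an FS strategy knows too much: it may react to what the opponent would have played along Brownian paths which did not occur. To treat asymmetric information they used instead \emph{pathwise} strategies, which in the final version \cite{CR13} see only the realized control and the realized noise. They checked that, under complete information, both notions lead to the same Isaacs equation. This leaves two questions. Does the game with asymmetric information have a value in FS strategies? If so, is it the pathwise one?

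We show that the answers are yes and no, and we find the exact relation between the two games. Throughout, the types are finitely many, the strategies have a delay, and the data are bounded, Lipschitz continuous and satisfy Isaacs' condition. The diffusion matrix may be degenerate and may depend on both controls. We also allow the coefficients and the cost to depend on the law of the state, so that games of McKean--Vlasov type are included.
\begin{enumerate}
\item The game in FS strategies has a value (Theorem \ref{thm:value}).
\item Already for the data of \cite{CR09}, the notion of strategy changes the value. In our example the private information is worthless with FS strategies and valuable with pathwise ones (Proposition \ref{prop:example}).
\item The FS value is the limit of the upper and lower pathwise values of the game on $n$ copies of the system, with independent noises and common types (Theorem \ref{thm:copies}).
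\item For the data of \cite{CR09} and a single informed player, the FS value is the best that he can do by revealing his type independently of the noise (Theorem \ref{thm:oneside}).
\end{enumerate}

The difficulty is that the relevant state of the FS game is a probability measure. For games on the space of measures, Cosso and Pham \cite{CP} proved dynamic programming and derived the Bellman--Isaacs equations. Averboukh \cite{Av} obtained a value for deterministic dynamics. Comparison principles are available when the diffusion is not controlled (Daudin, Jackson and Seeger \cite{DJS}) or when there is a single controller (Cosso, Gozzi, Kharroubi, Pham and Rosestolato \cite{CGKPR}; Zhou, Touzi and Zhang \cite{ZTZ}). We know of none which covers a degenerate diffusion controlled by two opposing players, and we neither use nor prove one.

We extend instead the method of control with a guide of Krasovskii and Subbotin \cite{KS}. The natural Lyapunov function is the squared Wasserstein distance, which is not smooth enough. We regularize it by the heat kernel, a device already used in \cite{CGKPR}. The opponent could then defeat the estimates by acting at the scale of the regularization. Our main observation is that he cannot do so at many scales at once: a suitable \emph{convex combination} of regularized distances is a Lyapunov function. The proof combines Mazur's lemma, Krylov's estimate and a second order stability property of optimal transport, whose idea is due to De Philippis and Figalli \cite{DF}.

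Section \ref{sec:game} defines the game. The Lyapunov function is built in Section \ref{sec:lyap} and yields the value in Section \ref{sec:value}. The last two sections deal with pathwise strategies and with one-sided information.

\section{The game in Fleming--Souganidis strategies.}\label{sec:game}

Fix $T>0$ and $x_0\in\R^N$. Let $(\Omega,P)$ be the Wiener space of continuous paths from $[0,T]$ to $\R^d$, with canonical process $W$ and completed filtration $(\mathcal F_t)$. Let $U$ and $V$ be compact subsets of Euclidean spaces. We write $\mathcal U$ and $\mathcal V$ for the sets of progressively measurable processes with values in $U$ and $V$, identified when they agree $dt\otimes P$-a.e. A pair $(u,v)\in\mathcal U\times\mathcal V$ is a \emph{play}. Its state is the solution of
\begin{equation}\label{sde}
dX_t=b(t,X_t,\Law(X_t),u_t,v_t)\,dt+\sigma(t,X_t,\Law(X_t),u_t,v_t)\,dW_t,\qquad X_0=x_0,
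\end{equation}
where $\Law$ is the law under $P$. We denote by $\dd$ the quadratic Wasserstein distance.

The types $(i,j)$ are drawn in a finite set $\mathcal I\times\mathcal J$ according to a probability $\pi$. Player I learns $i$, Player II learns $j$, and the cost is $G_{ij}(\Law(X_T))$.

The following assumptions hold in the whole paper. The maps $b$ and $\sigma$ are bounded, continuous, and Lipschitz continuous in $(t,x,\mu)$ uniformly in $(u,v)$. The maps $G_{ij}:\PP_2(\R^N)\to\R$ are bounded and $L$-Lipschitz continuous. With
\[
\mathsf L(t,x,\mu,u,v;\xi,A)=\langle b,\xi\rangle+\tfrac12\tr(\sigma\sigma^*A),
\]
where $b,\sigma$ are evaluated at $(t,x,\mu,u,v)$, Isaacs' condition holds for every vector $\xi$ and every symmetric matrix $A$:
\begin{equation}\label{isaacs}
H(t,x,\mu,\xi,A):=\min_{u\in U}\max_{v\in V}\mathsf L=\max_{v\in V}\min_{u\in U}\mathsf L .
\end{equation}
We call the data \emph{classical} if $b,\sigma$ do not depend on $\mu$ and $G_{ij}(\mu)=\int g_{ij}\,d\mu$ with $g_{ij}$ bounded and Lipschitz continuous. These are the data of \cite{CR09}.

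\begin{Definition}\label{def:FS}
An FS strategy of Player I is a map $\alpha:\mathcal V\to\mathcal U$ which admits a delay $\delta>0$: for each $t\in[0,T]$, if $v=v'$ a.e.\ on $[0,t]\times\Omega$, then $\alpha(v)=\alpha(v')$ a.e.\ on $[0,(t+\delta)\wedge T]\times\Omega$. The FS strategies $\beta:\mathcal U\to\mathcal V$ of Player II are defined likewise.
\end{Definition}

This is the definition of \cite{FS}, with a delay added so that two strategies can be opposed. Requiring nonanticipativity up to stopping times, as in \cite{BL}, is more restrictive and is not considered here.

By induction over intervals whose length is a common delay, each pair $(\alpha,\beta)$ determines a unique play with $u=\alpha(v)$ and $v=\beta(u)$. We set $J_{ij}(\alpha,\beta)=G_{ij}(\Law(X_T))$ for this play. A \emph{random strategy} of Player I is a family $\hat\alpha=(\hat\alpha_i)_{i\in\mathcal I}$ of finitely supported probabilities on his strategies, and similarly for Player II. Put
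\[
J(\hat\alpha,\hat\beta)=\sum_{i,j}\pi_{ij}\iint J_{ij}\,d\hat\alpha_i\,d\hat\beta_j,
\qquad
\Val^+=\inf_{\hat\alpha}\sup_{\hat\beta}J,\qquad \Val^-=\sup_{\hat\beta}\inf_{\hat\alpha}J .
\]
Clearly $\Val^-\le\Val^+$.

\section{A Lyapunov function for pairs of laws.}\label{sec:lyap}

Fix $R>0$ and consider the flat torus $\T=(\R/4R\mathbb Z)^N$. For $\mu,\nu\in\PP(\T)$ set $\Psi(\mu,\nu)=\frac12\dd^2(\mu,\nu)$. A measure and its density are denoted by the same letter. We use two classical facts \cite{Mc,CMS}.
\begin{itemize}
\item[(T1)] There is a \emph{Kantorovich pair} $(\varphi,\psi)$: these functions are conjugate to each other for the cost $\frac12\mathrm{dist}^2$, $\varphi(0)=0$, and $\Psi(\mu,\nu)=\int\varphi\,d\mu+\int\psi\,d\nu$. Their Lipschitz constants are bounded in terms of $\T$, and $\frac12|x|^2-\varphi$ and $\frac12|x|^2-\psi$ are convex on $\R^N$.
\end{itemize}
Thus $\Id-D^2\varphi$ is a nonnegative matrix-valued measure. By Alexandrov's theorem $\varphi$ has a.e.\ a pointwise Hessian $\nabla^2\varphi$, which is the density of the absolutely continuous part of $D^2\varphi$.
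\begin{itemize}
\item[(T2)] If $\mu$ and $\nu$ have densities, then $\mathsf T=\mathrm{id}-D\varphi$ maps $\mu$ to $\nu$, and $\mu=\nu(\mathsf T)\det(\Id-\nabla^2\varphi)$ holds $\mu$-a.e.
\end{itemize}

We describe a coupling by a probability $\gamma$ on $\T\times[-2R,2R]^N$. For a point $(x,z)$ of this set we always write $y=x-z$. The \emph{marginals} $\mu,\nu$ of $\gamma$ are the laws of $x$ and $y$. Let $\Gamma$ be the set of $\gamma$ such that $\frac12\int|z|^2d\gamma=\Psi(\mu,\nu)$. It is compact, and every pair $(\mu,\nu)$ arises from some $\gamma\in\Gamma$.

Suppose that $\gamma\in\Gamma$ has absolutely continuous marginals, with Kantorovich pair $(\varphi,\psi)$. For $\gamma$-a.e.\ $(x,z)$, the function
\[
(\xi,\zeta)\mapsto\varphi(x+\xi)+\psi(y+\zeta)-\tfrac12|z+\xi-\zeta|^2
\]
is maximal and twice differentiable at the origin. Hence, $\gamma$-a.e.\ and for all $\xi,\zeta$,
\begin{equation}\label{contact}
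D\varphi(x)=z=-D\psi(y),\qquad
\langle\nabla^2\varphi(x)\xi,\xi\rangle+\langle\nabla^2\psi(y)\zeta,\zeta\rangle\le|\xi-\zeta|^2 .
\end{equation}
This is the matrix inequality of the theory of viscosity solutions. For $f,f'\in C^2(\T)$ we measure its failure by
\begin{multline*}
e(f,f';x,z)=|Df(x)-z|+|Df'(y)+z|\\
+\max_{|\xi|,|\zeta|\le1}\big\{\langle D^2f(x)\xi,\xi\rangle+\langle D^2f'(y)\zeta,\zeta\rangle-|\xi-\zeta|^2\big\}.
\end{multline*}
This quantity is nonnegative, and convex in $(f,f')$.

Let $\rho_n$ be the heat kernel of $\T$ at time $1/n$. Set $\mu_n=\rho_n*\mu$, $\nu_n=\rho_n*\nu$ and $\Psi_n(\mu,\nu)=\Psi(\mu_n,\nu_n)$. Then $\Psi_n\to\Psi$ uniformly. Since $\mu_n$ and $\nu_n$ have positive densities, \eqref{contact} shows that their Kantorovich pair $(\varphi_n,\psi_n)$ is unique. By Ascoli's theorem it therefore depends continuously on $(\mu,\nu)$ in the uniform norm. Consequently
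\[
\hat\varphi_n[\mu,\nu]=\rho_n*\varphi_n,\qquad \hat\psi_n[\mu,\nu]=\rho_n*\psi_n
\]
are continuous maps from $\PP(\T)^2$ to $C^2(\T)$. It follows that
\[
e_n(\gamma)=\int e(\hat\varphi_n[\mu,\nu],\hat\psi_n[\mu,\nu];\cdot)\,d\gamma
\]
is continuous on $\Gamma$. The gradients of $\hat\varphi_n,\hat\psi_n$ are bounded and their Hessians are at most $\Id$. So the integrand is bounded by a constant $C_R$ depending only on $\T$.

\begin{Lemma}\label{lem:stab}
If $\gamma\in\Gamma$ has absolutely continuous marginals, then $e_n(\gamma)\to0$.
\end{Lemma}

\begin{proof}
We may argue along a subsequence for which $(\varphi_n,\psi_n)$ converges uniformly. The limit $(\varphi,\psi)$ is a Kantorovich pair of $(\mu,\nu)$. By convexity $D\varphi_n\to D\varphi$ a.e., so $D\hat\varphi_n\to D\varphi$ in $L^1(\T)$. We shall prove that
\begin{equation}\label{hess}
(D^2\hat\varphi_n-\nabla^2\varphi)^+\to0\quad\text{in $\mu$-measure.}
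\end{equation}
The same statements then hold for $\psi$ and $\nu$. With \eqref{contact} and bounded convergence, they give the lemma.

Set $A_n=\Id-\nabla^2\varphi_n$ and $A=\Id-\nabla^2\varphi$, and let $\mathsf T_n,\mathsf T$ be the maps of (T2). We first show that
\begin{equation}\label{det}
\det A_n\to\det A>0\quad\text{in $\mu$-measure.}
\end{equation}
Given $\epsilon>0$, Lusin's theorem provides a continuous $\theta$ which equals the density $\nu$ outside a set of $\nu$-measure less than $\epsilon$. Then $\theta(\mathsf T_n)\to\theta(\mathsf T)$ a.e., and $\theta(\mathsf T)=\nu(\mathsf T)$ outside a set of $\mu$-measure less than $\epsilon$. As $\mu_n\to\mu$ and $\nu_n\to\nu$ in $L^1$,
\[
\mu\{|\nu_n(\mathsf T_n)-\theta(\mathsf T_n)|>\epsilon\}\le\nu_n\{|\nu_n-\theta|>\epsilon\}+o(1)\le\epsilon+o(1).
\]
Thus $\nu_n(\mathsf T_n)\to\nu(\mathsf T)$ in $\mu$-measure, and \eqref{det} follows from (T2).

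Next choose a compact set $K\subset\{\mu>0\}$ on which $A$ is continuous and invertible, and which is not charged by the singular part of $D^2\varphi$. We can make $\mu(K)$ as close to $1$ as we wish. The nonnegative measures $\Id-D^2\varphi_n$ dominate $A_n\,dx$ and converge weakly to $\Id-D^2\varphi$. Extend $A^{-1}|_K$ to a continuous field of nonnegative matrices and test against it. Since $K$ is closed, the matrices $B_n=A^{-1/2}A_nA^{-1/2}$ satisfy
\begin{equation}\label{trace}
\limsup_n\int_K\tr B_n\,dx\le N|K| .
\end{equation}
On $K$, $\det B_n\to1$ in measure. By Fatou's lemma and \eqref{trace}, the nonnegative functions $\tr B_n-N(\det B_n)^{1/N}$ tend to $0$ in $L^1(K)$. The only nonnegative matrix with trace $N$ and determinant $1$ is $\Id$, so $B_n\to\Id$ in measure on $K$. By \eqref{trace} and Scheff\'e's lemma the convergence holds in $L^1(K)$. Hence $A_n\to A$ in $L^1(K)$. Finally
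\[
\Id-D^2\hat\varphi_n\ \ge\ \rho_n*(\1_KA_n),
\]
and the right-hand side tends to $\1_KA$ in $L^1(\T)$. This proves \eqref{hess}.
\end{proof}

The lemma gives no uniformity in $\gamma$. We obtain it by mixing the scales. Let $q>1$ be the conjugate exponent of $2N+2$, and let $\mathcal K_\Lambda$ be the compact set of $\mu\in\PP(\T)$ having a density with $\|\mu\|_{L^q}\le\Lambda$.

\begin{prop}\label{prop:lyap}
For all $\Lambda,\eta>0$ there are continuous maps $\bar\Psi:\PP(\T)^2\to\R$ and $\bar\varphi,\bar\psi:\PP(\T)^2\to C^2(\T)$ with the following properties.
\begin{itemize}
\item[(i)] $|\bar\Psi-\Psi|\le\eta$.
\item[(ii)] For all $\mu,\nu,\mu',\nu'$,
\[
\bar\Psi(\mu',\nu')-\bar\Psi(\mu,\nu)\le\int\bar\varphi[\mu',\nu']\,d(\mu'-\mu)+\int\bar\psi[\mu',\nu']\,d(\nu'-\nu).
\]
\item[(iii)] If $\gamma\in\Gamma$ has marginals $\mu,\nu$, then $\int e(\bar\varphi[\mu,\nu],\bar\psi[\mu,\nu];\cdot)\,d\gamma$ is at most $C_R$. It is at most $\eta$ if $\mu,\nu\in\mathcal K_\Lambda$.
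\end{itemize}
\end{prop}

\begin{proof}
Choose $n_0$ such that $|\Psi_n-\Psi|\le\eta$ for $n\ge n_0$. Let $\Gamma_\Lambda$ be the compact set of $\gamma\in\Gamma$ with marginals in $\mathcal K_\Lambda$. On this set the continuous functions $e_n$ are uniformly bounded and tend pointwise to $0$. They therefore tend weakly to $0$ in $C(\Gamma_\Lambda)$. By Mazur's lemma, some finite convex combination $\sum_{n\ge n_0}\lambda_ne_n$ is at most $\eta$ on $\Gamma_\Lambda$. Set
\[
(\bar\Psi,\bar\varphi,\bar\psi)=\sum_n\lambda_n(\Psi_n,\hat\varphi_n,\hat\psi_n).
\]
Then (i) is clear, and (iii) follows from the convexity of $e$. Property (ii) holds for each $n$ by Kantorovich duality.
\end{proof}

\section{Existence of the value.}\label{sec:value}

To use Proposition \ref{prop:lyap} we need laws on the torus which, in the limit, have densities. We therefore attach to each play an auxiliary process. It is computed by the players and does not affect the game.

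Let $\chi:\T\to[-R,R]^N$ be the folding map, given in each coordinate by $\chi(r)=r$ on $[-R,R]$ and $\chi(r)=2R-r$ on $[R,3R]$. It is $1$-Lipschitz. We write $\chi\mu$ for the image of a measure $\mu$.

Fix $\kappa\in(0,1)$ and a step $h$ dividing $T$. Put $t_k=kh$ for $k\ge0$, and $t_{-1}=0$. Cut each interval $[t_k,t_{k+1})$ into a piece number $0$ of length $(1-\kappa)h$ and pieces number $1,\dots,N$ of length $\kappa h/N$. Let $F_l$ be the union of the pieces number $l$. Denote by $B$ the first coordinate of $W$ and by $(\mathbf e_l)$ the canonical basis of $\R^N$. The \emph{shadow} of a play $(u,v)$ is the solution of
\begin{equation}\label{shadow}
dY_t=\1_{F_0}(t)\,(b\,dt+\sigma\,dW_t)+\sum_{l=1}^N\1_{F_l}(t)\,\mathbf e_l\,dB_t,\qquad Y_0=x_0 .
\end{equation}
Here $b,\sigma$ are evaluated at $(t,\chi Y_t,\chi\mu_t,u_t,v_t)$, and $\mu_t\in\PP(\T)$ is the law of $Y_t$ modulo $4R\mathbb Z^N$.

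The complement of $F_0$ has length $\kappa T$. Moreover $E|\chi X_t-X_t|^2\le C/R^2$, because $X_t$ has a bounded fourth moment. Gronwall's lemma thus gives
\begin{equation}\label{close}
E|\chi Y_T-X_T|^2\le C_0(\kappa+R^{-2}),
\end{equation}
where $C_0$ depends neither on $R,\kappa,h$ nor on the play.

In the rest of this section, $C$ denotes constants which may depend on the data, $R$ and $\kappa$, but not on $\Lambda,\eta,h$. With $\bar\varphi=\bar\varphi[\mu,\nu]$ and $\bar\psi=\bar\psi[\mu,\nu]$, define the continuous function
\begin{align*}
\mathcal H(t,\mu,\nu)={}&\int\Big[(1-\kappa)H(t,\chi x,\chi\mu,D\bar\varphi,D^2\bar\varphi)+\frac{\kappa}{2N}\Delta\bar\varphi\Big]d\mu(x)\\
&+\int\Big[-(1-\kappa)H(t,\chi y,\chi\nu,-D\bar\psi,-D^2\bar\psi)+\frac{\kappa}{2N}\Delta\bar\psi\Big]d\nu(y).
\end{align*}

\begin{Lemma}\label{lem:H}
We have $\mathcal H\le C$ everywhere, and $\mathcal H(t,\mu,\nu)\le C(\Psi(\mu,\nu)+\eta)$ if $\mu,\nu\in\mathcal K_\Lambda$.
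\end{Lemma}

\begin{proof}
Take $\gamma\in\Gamma$ with marginals $\mu,\nu$, and write $e=e(\bar\varphi,\bar\psi;x,z)$. Choosing $\xi=\zeta=\mathbf e_l$ gives $\Delta\bar\varphi(x)+\Delta\bar\psi(y)\le Ne$. For given $(u,v)$, let $b,\sigma$ be the coefficients at $(\chi x,\chi\mu)$ and $b',\sigma'$ those at $(\chi y,\chi\nu)$. Apply the definition of $e$ to the columns of $\sigma$ and $\sigma'$, suitably normalized. We get
\begin{align*}
&\mathsf L(t,\chi x,\chi\mu,u,v;D\bar\varphi(x),D^2\bar\varphi(x))-\mathsf L(t,\chi y,\chi\nu,u,v;-D\bar\psi(y),-D^2\bar\psi(y))\\
&\qquad\le\langle b-b',z\rangle+\tfrac12|\sigma-\sigma'|^2+Ce\ \le\ C\big(|z|^2+\dd^2(\mu,\nu)+e\big).
\end{align*}
The difference of the two Hamiltonians obeys the same bound. Integrate against $\gamma$ and use Proposition \ref{prop:lyap}(iii).
\end{proof}

\begin{Lemma}\label{lem:krylov}
Let $Y=x_0+A+M$, where $A$ is adapted, $M$ is a continuous martingale with bracket $Q$, and $A_0=M_0=0$. Assume that $A$ and $Q$ are $C$-Lipschitz in time and that $\dot Q\ge\frac\kappa N\Id$. Then the laws $\mu_t$ of $Y_t$ on $\T$ belong to $\mathcal K_\Lambda$ outside a set of times of measure at most $C\Lambda^{-q}$.
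\end{Lemma}

\begin{proof}
The process $Y$ is an It\^o process with bounded coefficients and uniformly elliptic diffusion. For such a process, Krylov's estimate \cite[Section 2.3]{Kr} reads
\[
E\int_0^T|f(t,Y_t)|\,dt\le C\|f\|_{L^{N+1}([0,T]\times\R^N)} .
\]
If $f$ is periodic and $\square$ is a period cell, the Cauchy--Schwarz inequality gives
\[
E\int_0^T|f|(t,Y_t)\1_\square(Y_t)\,dt\le C\|f\|_{L^{2N+2}([0,T]\times\T)}\,\sup_tP(Y_t\in\square)^{1/2}.
\]
The last factor is summable over the cells, since $Y$ has bounded moments of all orders. By duality $\int_0^T\|\mu_t\|_{L^q}^q\,dt\le C$, which implies the claim.
\end{proof}

We now let each of two plays aim at the other. Fix a finite Borel partition of $\PP(\T)$ into cells of diameter at most $h$, and choose a point in each cell. Let $\mathcal R$ be the set of these points, and let $[\mu]$ be the one in the cell of $\mu$. For each $k$ and $m,m'\in\mathcal R$, write $\bar\varphi=\bar\varphi[m,m']$ and $\bar\psi=\bar\psi[m,m']$, and choose Borel maps on $\T$ such that
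\begin{align*}
\mathsf u_k[m,m'](x)&\in\operatorname*{argmin}_{u}\ \max_v\ \mathsf L(t_k,\chi x,\chi m,u,v;D\bar\varphi(x),D^2\bar\varphi(x)),\\
\mathsf v_k[m,m'](y)&\in\operatorname*{argmax}_{v}\ \min_u\ \mathsf L(t_k,\chi y,\chi m',u,v;-D\bar\psi(y),-D^2\bar\psi(y)).
\end{align*}
Consider two plays $(u,v)$ and $(u',v')$, with states $X,X'$, shadows $Y,Y'$ and shadow laws $\mu_t,\nu_t$. Set $m_k=[\mu_{t_{k-1}}]$ and $m_k'=[\nu_{t_{k-1}}]$. We say that the plays are \emph{linked} if, on each interval $[t_k,t_{k+1})$,
\begin{align}
u&=\mathsf u_k[m_k,m'_k](Y_{t_{k-1}}),\label{linku}\\
v'&=\mathsf v_k[m_k,m'_k](Y'_{t_{k-1}}).\label{linkv}
\end{align}
Nothing is required of $v$ and $u'$.

\begin{prop}\label{prop:track}
Let $\epsilon>0$. One can choose $R,\kappa$, and then $\Lambda,\eta$, so that, for all small enough $h$, any two linked plays satisfy
\[
\dd(\Law(X_T),\Law(X_T'))\le3\epsilon .
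\]
\end{prop}

\begin{proof}
Choose $R,\kappa$ with $C_0(\kappa+R^{-2})\le\epsilon^2$. By \eqref{close}, it is enough to obtain $\dd(\mu_T,\nu_T)\le\epsilon$. Let $\Lambda,\eta$ be fixed for the moment.

\emph{Step 1.} We claim that, uniformly in $k$ and in the linked plays,
\begin{equation}\label{step}
\bar\Psi(\mu_{t_{k+1}},\nu_{t_{k+1}})-\bar\Psi(\mu_{t_k},\nu_{t_k})\le h\,\mathcal H(t_k,\mu_{t_k},\nu_{t_k})+o(h).
\end{equation}
We start from Proposition \ref{prop:lyap}(ii). Let $f=\bar\varphi[\mu_{t_{k+1}},\nu_{t_{k+1}}]$. By It\^o's formula, $\int f\,d(\mu_{t_{k+1}}-\mu_{t_k})$ equals
\[
E\int_{t_k}^{t_{k+1}}\Big[\1_{F_0}\mathsf L\big(s,\chi Y_s,\chi\mu_s,u_s,v_s;Df(Y_s),D^2f(Y_s)\big)+\frac12\sum_{l=1}^N\1_{F_l}\partial_{ll}f(Y_s)\Big]ds .
\]
The map $\bar\varphi$ is uniformly continuous and has compact range in $C^2(\T)$. Also $E|Y_s-Y_{t_{k-1}}|^2\le Ch$, and likewise for $Y'$. With an error $o(h)$, we may thus replace $s,Y_s,\mu_s,f$ by $t_k,Y_{t_{k-1}},m_k,\bar\varphi[m_k,m_k']$, keeping the controls and the indicator functions unchanged. After this replacement, \eqref{linku} gives $\mathsf L\le H$ whatever $v_s$ is. Using uniform continuity once more, we obtain $h$ times the first line of $\mathcal H(t_k,\mu_{t_k},\nu_{t_k})$, up to $o(h)$.

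For the second play, \eqref{linkv} and \eqref{isaacs} give in the same way
\[
\mathsf L(\cdots;D\bar\psi,D^2\bar\psi)\le-H(\cdots,-D\bar\psi,-D^2\bar\psi)
\]
whatever $u'_s$ is. This yields the second line of $\mathcal H$ and proves \eqref{step}.

\emph{Step 2.} Consider linked plays along a sequence $h\to0$. Write $Y=x_0+A+M$, with drift $A$, martingale part $M$ and bracket $Q$. The processes $A$ and $Q$ are $C$-Lipschitz, and
\[
Q_t-Q_s\ge\tfrac\kappa N(t-s-2h)\,\Id\qquad(s\le t).
\]
The laws of $(A,M,Q)$ are tight. Since all moments are bounded, $M$ and $MM^*-Q$ remain martingales under any limit law, for the filtration generated by $(A,M,Q)$. So Lemma \ref{lem:krylov} applies to the limit. The same holds for $Y'$.

Along a subsequence, the two flows of laws converge uniformly in time to flows $\mu^*,\nu^*$ which satisfy the conclusion of Lemma \ref{lem:krylov}. Sum \eqref{step}, pass to the limit, and use Proposition \ref{prop:lyap}(i) and Lemma \ref{lem:H}:
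\[
\Psi(\mu_t^*,\nu_t^*)\le2\eta+\int_0^t\mathcal H(s,\mu_s^*,\nu_s^*)\,ds\le C\int_0^t\Psi(\mu_s^*,\nu_s^*)\,ds+C(\eta+\Lambda^{-q}).
\]
By Gronwall's lemma,
\begin{equation}\label{limit}
\dd^2(\mu_T^*,\nu_T^*)\le C(\eta+\Lambda^{-q}).
\end{equation}
Choose $\Lambda$ and $\eta$ so that the right-hand side is smaller than $\epsilon^2$. Then no sequence of linked plays with $h\to0$ can satisfy $\dd(\mu_T,\nu_T)>\epsilon$.
\end{proof}

\begin{thm}\label{thm:value}
Under the assumptions of Section \ref{sec:game}, the game in FS strategies has a value: $\Val^+=\Val^-$. We denote it by $\Val$.
\end{thm}

\begin{proof}
Fix $\epsilon>0$ and parameters as in Proposition \ref{prop:track}. Player I will run a fictitious play $(u',v')$, the guide, and link the true play to it.

\emph{Step 1: a finite set of strategies for Player II.} Let $\mathcal T$ be the finite set of families $\tau=(\tau_k)_{0\le k<T/h}$ of maps $\tau_k:\mathcal R^k\to\mathcal R$. Given $\tau\in\mathcal T$ and $u'\in\mathcal U$, define $v'=\beta_\tau(u')$ step by step through \eqref{linkv}, with
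\[
m'_k=[\nu_{t_{k-1}}],\qquad m_k=\tau_k(m_0',\dots,m_{k-1}').
\]
Then $\beta_\tau$ is an FS strategy with delay $h$. Restrict each type of Player II to these strategies. He then has finitely many pure strategies and the cost is bounded, so the minimax theorem gives a value in finitely supported mixed strategies. This value is at most $\Val^-$. Hence there is a random strategy $\hat\alpha$ such that
\begin{equation}\label{finite}
J(\hat\alpha,\hat\beta)\le\Val^-+\epsilon\quad\text{whenever all $\hat\beta_j$ are carried by }\{\beta_\tau:\tau\in\mathcal T\}.
\end{equation}

\emph{Step 2: following the guide.} Let $\alpha$ be an FS strategy of Player I. Given $v\in\mathcal V$, the relations \eqref{linku}, \eqref{linkv} and $u'=\alpha(v')$ determine $u,u',v'$ by induction on $k$. Set $\tilde\alpha(v)=u$. The restriction of $u$ to $[t_k,t_{k+1})$ depends only on that of $v$ to $[0,t_{k-1}]$. So $\tilde\alpha$ is an FS strategy.

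\emph{Step 3: the true opponent is seen by the guide as some $\beta_\tau$.} Let $\beta$ be any FS strategy of Player II. For a prescribed sequence $(m_k')$ in $\mathcal R$, formula \eqref{linku} defines a strategy of Player I. Oppose it to $\beta$. In the resulting play, $m_k=[\mu_{t_{k-1}}]$ depends only on $m_0',\dots,m_{k-1}'$. This defines an element $\tau\in\mathcal T$, which depends on $\beta$ alone.

Now oppose $\tilde\alpha$ to $\beta$. The true play is the one just described, for the sequence $(m'_k)$ produced by the guide. Therefore $m_k=\tau_k(m'_0,\dots,m'_{k-1})$, that is, $v'=\beta_\tau(u')$. The guide is thus the play of $(\alpha,\beta_\tau)$. It is linked to the true play, so
\[
|J_{ij}(\tilde\alpha,\beta)-J_{ij}(\alpha,\beta_\tau)|\le3L\epsilon\qquad\text{for all }\alpha,i,j .
\]
By \eqref{finite}, the image of $\hat\alpha$ under $\alpha\mapsto\tilde\alpha$ guarantees $\Val^-+(1+3L)\epsilon$ against every random strategy. As $\epsilon$ is arbitrary, $\Val^+\le\Val^-$.
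\end{proof}

\section{Comparison with pathwise strategies.}

Following \cite{CR13}, a \emph{pathwise strategy} of Player I is a Borel map
\[
\alpha:\Omega\times L^1([0,T];V)\to L^1([0,T];U)
\]
for which there is $\delta>0$ such that, for each $t$, the restriction of $\alpha(\omega,v)$ to $[0,t+\delta]$ depends only on the restrictions of $\omega$ and $v$ to $[0,t]$. Two such strategies determine a play path by path, and its controls are adapted to a delayed filtration \cite[Lemma 2.2]{CR13}. Random pathwise strategies and the upper and lower pathwise values are defined as in Section \ref{sec:game}.

Here is an example with classical data. Take $T=2$, $d=1$, $U=V=[-1,1]$ and $\ell(r)=\min(r^+,1)$. The state is $(W,Z)$, where
\[
dZ_t=\big(u_t\,\ell(W_t)+v_t\,\ell(-W_t)\big)\,dt,\qquad Z_0=0 .
\]
Only Player I is informed. His type $i$ is uniform on $\{-1,1\}$, and the cost is $E[iZ_T]$. Since $|Z_T|\le2$, the terminal function can be taken bounded. Isaacs' condition holds because the controls are separated.

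\begin{prop}\label{prop:example}
In this game $\Val=0$, while the upper pathwise value is negative.
\end{prop}

\begin{proof}
If Player I plays $u=0$, the play does not depend on $i$ and the cost vanishes. So $\Val\le0$. Conversely, Player II may answer what his opponent would have played along the reflected path:
\[
\beta(u)_t(\omega)=-u_{t-\delta}(-\omega)\,\1_{\{t\ge\delta\}} .
\]
This is an FS strategy. By the symmetry of $P$, for every $u$,
\[
|E Z_T|=\Big|E\int_0^Tu_t\,\ell(W_t)\,dt-E\int_0^{T-\delta}u_t\,\ell(W_{t+\delta})\,dt\Big|\le\delta+T\sqrt\delta .
\]
Hence $\Val=0$.

In the pathwise game, let $O=\{W_{1/2}>0\}$, and let Player I play $u^i_t=-i\,\1_O\1_{\{t\ge1\}}$. The replies $v^{1},v^{-1}$ of any pathwise strategy agree on $[0,1]$, and they agree at all times outside $O$. The cost is therefore
\[
E\Big[\1_O\int_1^2\Big(-\ell(W_t)+\frac{v^1_t-v^{-1}_t}{2}\,\ell(-W_t)\Big)dt\Big]
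\le-E\Big[\1_O\int_1^2\big(\ell(W_t)-\ell(-W_t)\big)dt\Big].
\]
The right-hand side is a negative constant, since $r\mapsto\ell(r)-\ell(-r)$ is odd, nondecreasing and not zero.
\end{proof}

We return to general data and show that the FS value is nevertheless a limit of pathwise values. Let $W^1,\dots,W^n$ be independent Brownian motions, and consider
\[
dX^a_t=b(t,X^a_t,\bar\mu_t,u^a_t,v^a_t)\,dt+\sigma(t,X^a_t,\bar\mu_t,u^a_t,v^a_t)\,dW^a_t,\qquad X_0^a=x_0,
\]
for $a=1,\dots,n$, where $\bar\mu_t=\frac1n\sum_a\delta_{X^a_t}$. The players control $(u^a)\in U^n$ and $(v^a)\in V^n$. The types are drawn once, and the cost is $E\,G_{ij}(\bar\mu_T)$. Let $\Val_n^+$ and $\Val^-_n$ be the upper and lower pathwise values of this game. For classical data, the case $n=1$ is the game of \cite{CR09,CR13}.

\begin{thm}\label{thm:copies}
Under the assumptions of Section \ref{sec:game}, $\displaystyle\lim_{n\to\infty}\Val_n^+=\lim_{n\to\infty}\Val_n^-=\Val$.
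\end{thm}

\begin{proof}
Since $\Val_n^-\le\Val_n^+$ and the roles of the players are symmetric, it suffices to prove $\limsup_n\Val_n^+\le\Val$. Fix $\epsilon>0$ and take $R,\kappa,\Lambda,\eta$ as in Proposition \ref{prop:track}. Define shadows $Y^a$ by \eqref{shadow}, with noise $W^a$ and controls $u^a,v^a$, where $\mu_t$ is now the empirical measure of the $Y^a_t$ on $\T$. Estimate \eqref{close} holds after averaging over $a$, with the same proof.

\emph{Step 1: the shadows can be computed pathwise.} In \cite{CR13} this point rests on the integral of Nutz \cite{Nu}. For delayed controls the following argument is enough. On a time interval, the solution of the shadow system with deterministic initial point and controls is continuous in probability with respect to these data. Its terminal value thus has a version which is jointly Borel in these data and in the Brownian increments on the interval. By independence, this version remains correct for random data known at the beginning of the interval.

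Compose these maps along the grid of mesh $2^{-r}h$ and let $r\to\infty$, taking the value $0$ if there is no limit. For delayed controls, the composition equals the solution a.s.\ as soon as the mesh is smaller than the delay. So $(Y^a_{t_k})_a$ is a fixed Borel function of the noises and controls on $[0,t_k]$.

\emph{Step 2: the strategy.} Let $\alpha$ be an FS strategy. Player I computes $m_k=[\mu_{t_{k-1}}]$. Given the realized sequence $(m_k)$, he runs on $\Omega$ the guide defined by \eqref{linkv} and $u'=\alpha(v')$. On $[t_k,t_{k+1})$ he plays
\[
u^a=\mathsf u_k[m_k,m'_k](Y^a_{t_{k-1}}).
\]
Only finitely many guides can occur, so this is a pathwise strategy $\tilde\alpha$, with delay $h$.

Fix a pathwise strategy $\beta$ and a realization $\mathbf w$ of $(W^1,\dots,W^n)$. Since the play is determined path by path, Step 3 of the proof of Theorem \ref{thm:value} applies for this $\mathbf w$. The guide is the play of $(\alpha,\beta_{\tau(\mathbf w)})$, where $\tau(\mathbf w)\in\mathcal T$ is measurable and does not depend on $\alpha$.

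\emph{Step 3: tracking.} We claim that, for $h$ small enough and then $n$ large enough, $E\,\dd(\mu_T,\nu_T)\le\epsilon$ for all $\alpha,\beta$. Otherwise there are counterexamples with $h\to0$ and with $n\to\infty$ as fast as we wish.

In the proof of \eqref{step}, averages over $a$ now replace expectations for the first play. It\^o's formula produces the additional term
\[
\mathcal M_k(f)=\frac1n\sum_a\int_{t_k}^{t_{k+1}}\langle Df(Y^a_s),dM^a_s\rangle ,
\]
where $M^a$ is the martingale part of $Y^a$. For fixed $f$ its variance is $O(1/n)$. Defined through It\^o's formula, it is linear in $f$ and bounded by $C\|f\|_{C^2}$. As the range of $\bar\varphi$ is compact in $C^2$, the supremum of $|\mathcal M_k|$ over this range tends to $0$ in $L^1$ when $n\to\infty$, uniformly in the controls. So, if $n$ grows fast enough, \eqref{step} holds with a remainder which is $o(h)$ in $L^1$.

The empirical measures of the triples $(A^a,M^a,Q^a)$ are tight. For $a\ne a'$, the martingales $M^a$ and $M^aM^{a*}-Q^a$ are orthogonal to those of index $a'$. Their increments, multiplied by bounded continuous functions of the past and averaged over $a$, thus have variance $O(1/n)$. Hence any limit is a.s.\ a law to which Lemma \ref{lem:krylov} applies. The guide is treated as before, for each realization. Any limit in distribution of $(\mu,\nu)$ therefore satisfies \eqref{limit} a.s. This contradiction proves the claim.

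By the claim and \eqref{close}, the cost of $(\tilde\alpha,\beta)$ for the types $(i,j)$ is at most
\[
E\,J_{ij}(\alpha,\beta_{\tau(\mathbf w)})+3L\epsilon .
\]
Apply this to the strategies in the support of the random strategy $\hat\alpha$ of \eqref{finite}. We get $\Val_n^+\le\Val+(1+3L)\epsilon$ for all large $n$.
\end{proof}

\section{Lack of information on one side.}

In this section the data are classical and only Player I is informed. We write $p\in\Delta(\mathcal I)$ for the prior, $g=(g_i)$ for the terminal costs and $\Val(p)$ for the value.

For $\phi$ bounded and Lipschitz continuous, let $S_{t,s}\phi$ be the value at time $t$ of the viscosity solution of
\[
\partial_tw+H(t,x,Dw,D^2w)=0,\qquad w(s,\cdot)=\phi .
\]
By \cite{FS}, this is the value of the game with complete information. In particular these operators satisfy the semigroup property and do not increase the uniform norm, and
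\[
\mathrm{Lip}(S_{t,s}\phi)\le e^{C(s-t)}\mathrm{Lip}(\phi),\qquad\|S_{t,s}\phi-\phi\|_\infty\le C\,\mathrm{Lip}(\phi)\sqrt{s-t}.
\]
We also need the following standard fact.
\begin{itemize}
\item[(F)] Given $\phi$, $t<s$ and $\epsilon>0$, there are $\delta>0$, a partition $(r_l)$ of $[t,s]$ and Borel maps $\mathsf a_l:\R^N\to U$ such that every play with $u=\mathsf a_l(X_{(r_l-\delta)^+})$ on each $[r_l,r_{l+1})$ satisfies $E\phi(X_s)\le E\,S_{t,s}\phi(X_t)+\epsilon$. The symmetric statement holds for Player II.
\end{itemize}
Indeed, the products over fine partitions of the operators
\[
\phi\mapsto\inf_{u\in U}\sup_{v\in\mathcal V}E\phi(X^{r_l,\,\cdot\,,u,v}_{r_{l+1}})
\]
converge locally uniformly to $S_{t,s}\phi$ \cite[Section 2]{FS}. One takes for $\mathsf a_l$ an almost minimizer at each step. By Lipschitz continuity, the lag costs $O(\sqrt\delta)$ per step.

\begin{Definition}
A revelation scheme from $(t,p)$ consists of times $t=s_0<\dots<s_m=T$ and of a $\Delta(\mathcal I)$-valued martingale $(p_k)_{k<m}$ with mean $p$, defined on a finite probability space with a filtration $(\mathcal G_k)$. Its cost is the function $\mathbb E w_0$ on $\R^N$, where
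\[
w_m=\langle p_{m-1},g\rangle,\qquad w_k=S_{s_k,s_{k+1}}\,\mathbb E[w_{k+1}\,|\,\mathcal G_k].
\]
We denote by $\mathcal C_t(p)$ the set of these costs, and we put $\mathcal C_T(p)=\{\langle p,g\rangle\}$.
\end{Definition}

All these functions share a common bound and a common Lipschitz constant. Adding an initial step without revelation shows that $S_{t,s}\mathcal C_s(p)\subset\mathcal C_t(p)$. Drawing a scheme at random, after passing to a common time grid, shows that
\[
\sum_r\lambda_r\,\mathcal C_t(p^r)\subset\mathcal C_t\Big(\sum_r\lambda_rp^r\Big)
\]
for every convex combination. Thus $\mathcal C_t(p)$ is convex, and
\[
\Theta(t,\mu,p)=\inf_{\phi\in\mathcal C_t(p)}\int\phi\,d\mu
\]
is convex in $p$. Moreover, for every play and $t\le s$,
\begin{equation}\label{crude}
\Theta(s,\Law(X_s),p)\ge\Theta(t,\Law(X_t),p)-C\sqrt{s-t}.
\end{equation}
The loss can be removed when Player II knows his opponent's control.

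\begin{Lemma}\label{lem:reply}
Let $0<t<s\le T$, $p\in\Delta(\mathcal I)$ and $\epsilon>0$. Let $u$ be given on $[0,s)$ and $v$ on $[0,t)$. Then $v$ can be extended to $[0,s)$ so that
\[
\Theta(s,\Law(X_s),p)\ge\Theta(t,\Law(X_t),p)-\epsilon .
\]
\end{Lemma}

\begin{proof}
Write $X^v$ for the state under an extension $v$, and set $\theta=\Theta(t,\Law(X_t),p)$. By (F), each $\phi\in\mathcal C_s(p)$ satisfies
\[
\sup_vE\phi(X^v_s)\ge E\,S_{t,s}\phi(X_t)\ge\theta .
\]
By Ascoli's theorem and tightness, $\mathcal C_s(p)$ contains a finite $\epsilon/2$-net $(\phi_k)$ for the pseudo-distance $\sup_vE|\phi-\phi'|(X_s^v)$. Its convex hull lies in $\mathcal C_s(p)$. The minimax theorem gives finitely many extensions $v^r$ and weights $\lambda_r$ such that
\[
\sum_r\lambda_rE\phi_k(X^{v^r}_s)\ge\theta-\epsilon/2\qquad\text{for all }k .
\]
As $t>0$, the $\sigma$-field $\mathcal F_t$ has no atom. By Lyapunov's convexity theorem there is an $\mathcal F_t$-measurable partition $(O_r)$ of $\Omega$ such that
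\[
E[\1_{O_r}\phi_k(X_s^{v^r})]=\lambda_rE\phi_k(X_s^{v^r})\qquad\text{for all }k,r .
\]
Take $v=v^r$ on $O_r$. The coefficients do not depend on the law, so $X^v=X^{v^r}$ on $O_r$. This proves the lemma.
\end{proof}

\begin{thm}\label{thm:oneside}
Under the assumptions of Section \ref{sec:game}, if the data are classical and only Player I is informed, then
\[
\Val(p)=\inf\{\phi(x_0):\phi\in\mathcal C_0(p)\}.
\]
\end{thm}

\begin{proof}
\emph{Upper bound.} Take a revelation scheme from $(0,p)$, defined on a finite probability space $(\Xi,\mathbb P)$. We may assume $p^i>0$ for all $i$. Type $i$ draws $\xi\in\Xi$ with probability $\mathbb P(\xi)p^i_{m-1}(\xi)/p^i$. Then $\xi$ has law $\mathbb P$, and the law of $i$ given $\xi$ is $p_{m-1}(\xi)$. On $[s_k,s_{k+1})$, Player I uses the rule (F) for the function $\mathbb E[w_{k+1}|\mathcal G_k](\xi)$.

Against any FS strategy, the play on $[0,s_{k+1})$ is a $\mathcal G_k$-measurable function of $\xi$. Hence
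\[
\mathbb E E\,w_{k+1}(X_{s_{k+1}})\le\mathbb E E\,w_k(X_{s_k})+\epsilon .
\]
The total cost $\mathbb E E\,w_m(X_T)$ is therefore at most $\mathbb Ew_0(x_0)+m\epsilon$, and $\epsilon$ is arbitrary.

\emph{Lower bound.} Fix $\hat\alpha$. Let $\Xi$ be the finite set of strategies which it uses with positive probability, and let $\mathbb P$ be the law of the chosen one. For nonempty $c\subset\Xi$, let $p(c)$ be the conditional law of $i$ given that this strategy lies in $c$. Take a step $h$ dividing $T$ and smaller than all the delays, and let $t_k=kh$.

We build partitions $\Pi_k$ of $\Xi$, starting from $\Pi_0=\{\Xi\}$. For each $c\in\Pi_k$ we also build controls $(u^c,v^c)$ on $[0,t_k)$, with state $X^c$, such that $\alpha(v^c)=u^c$ on $[0,t_k)$ for all $\alpha\in c$.

Because of the delay, $\alpha(v^c)$ is determined on $[t_k,t_{k+1})$ for each $\alpha\in c$. Split $c$ according to this process. This defines $\Pi_{k+1}$ and the extensions of $u^c$. If $k\ge1$ and $c$ does not split, extend $v^c$ by Lemma \ref{lem:reply}, applied with $p(c)$ and $\epsilon=h^2$. Otherwise extend it by a constant.

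There are at most $|\Xi|$ indices $k$ for which $k=0$ or some class splits. At these steps we use \eqref{crude} and the convexity of $\Theta$ in $p$. Summing over $k$ gives
\begin{equation}\label{lower}
\sum_{c\in\Pi_{T/h}}\mathbb P(c)\,E\langle p(c),g(X^c_T)\rangle\ \ge\ \Theta(0,\delta_{x_0},p)-Th-C|\Xi|\sqrt h .
\end{equation}

It remains to realize these controls by an FS strategy. Distinct classes of $\Pi_k$ have distinct controls $u^c$ on $[0,t_k)$. As there are finitely many classes, these controls already differ on $[0,t_k-\delta]$, for some $\delta>0$ independent of $k$. On $[t_k,t_{k+1})$, let $\beta(u)$ be the extension chosen for $c$ if $u=u^c$ on $[0,t_k-\delta]$ for some $c\in\Pi_k$, and a fixed constant otherwise. Then $\beta$ is an FS strategy with delay $\delta$, and $J(\hat\alpha,\beta)$ is the left-hand side of \eqref{lower}. Letting $h\to0$ gives $\Val^+\ge\Theta(0,\delta_{x_0},p)$. Theorem \ref{thm:value} concludes the proof.
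\end{proof}

Theorem \ref{thm:oneside} extends to controlled diffusions the optimization over martingales which Cardaliaguet and Rainer \cite{CR09b} found for games without dynamics. In Gr\"un's representation \cite{Gr} for stochastic games, the martingale may depend on the Brownian path. Here it may not, because an FS strategy detects on all paths a revelation made on some of them. This is what happens in Proposition \ref{prop:example}.

\begin{thebibliography}{99}
\bibitem{AM} Aumann R.J., Maschler M.B. {\it Repeated Games with Incomplete Information.} MIT Press (1995).
\bibitem{Av} Averboukh Y. {\it Krasovskii--Subbotin approach to mean field type differential games.} Dyn. Games Appl. 9 (2019).
\bibitem{BL} Buckdahn R., Li J. {\it Stochastic differential games and viscosity solutions of Hamilton--Jacobi--Bellman--Isaacs equations.} SIAM J. Control Optim. 47 (2008), 444--475.
\bibitem{Ca} Cardaliaguet P. {\it Differential games with asymmetric information.} SIAM J. Control Optim. 46 (2007).
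\bibitem{CR09} Cardaliaguet P., Rainer C. {\it Stochastic differential games with asymmetric information.} Appl. Math. Optim. 59 (2009), 1--36.
\bibitem{CR09b} Cardaliaguet P., Rainer C. {\it On a continuous-time game with incomplete information.} Math. Oper. Res. 34 (2009).
\bibitem{CR13} Cardaliaguet P., Rainer C. {\it Pathwise strategies for stochastic differential games with an erratum to ``Stochastic differential games with asymmetric information''.} Appl. Math. Optim. 68 (2013).
\bibitem{CMS} Cordero-Erausquin D., McCann R.J., Schmuckenschl\"ager M. {\it A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb.} Invent. Math. 146 (2001).
\bibitem{CGKPR} Cosso A., Gozzi F., Kharroubi I., Pham H., Rosestolato M. {\it Master Bellman equation in the Wasserstein space: uniqueness of viscosity solutions.} Trans. Amer. Math. Soc. 377 (2024).
\bibitem{CP} Cosso A., Pham H. {\it Zero-sum stochastic differential games of generalized McKean--Vlasov type.} J. Math. Pures Appl. 129 (2019).
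\bibitem{DJS} Daudin S., Jackson J., Seeger B. {\it Well-posedness of Hamilton--Jacobi equations in the Wasserstein space: non-convex Hamiltonians and common noise.} arXiv preprint (2023).
\bibitem{DF} De Philippis G., Figalli A. {\it Second order stability for the Monge--Amp\`ere equation and strong Sobolev convergence of optimal transport maps.} Anal. PDE 6 (2013).
\bibitem{EK} Elliott R.J., Kalton N.J. {\it The existence of value in differential games.} Mem. Amer. Math. Soc. 126 (1972).
\bibitem{FS} Fleming W.H., Souganidis P.E. {\it On the existence of value functions of two-player, zero-sum stochastic differential games.} Indiana Univ. Math. J. 38 (1989), 293--314.
\bibitem{Gr} Gr\"un C. {\it A BSDE approach to stochastic differential games with incomplete information.} Stochastic Process. Appl. 122 (2012).
\bibitem{KS} Krasovskii N.N., Subbotin A.I. {\it Game-Theoretical Control Problems.} Springer (1988).
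\bibitem{Kr} Krylov N.V. {\it Controlled Diffusion Processes.} Springer (1980).
\bibitem{Mc} McCann R.J. {\it Polar factorization of maps on Riemannian manifolds.} Geom. Funct. Anal. 11 (2001).
\bibitem{Nu} Nutz M. {\it Pathwise construction of stochastic integrals.} Electron. Commun. Probab. 17 (2012), no. 24.
\bibitem{Ro} Roxin E. {\it The axiomatic approach in differential games.} J. Optim. Theory Appl. 3 (1969), 153--163.
\bibitem{Va} Varaiya P. {\it On the existence of solutions to a differential game.} SIAM J. Control 5 (1967), 153--162.
\bibitem{ZTZ} Zhou J., Touzi N., Zhang J. {\it Viscosity solutions for HJB equations on the process space.} arXiv preprint (2024).
\end{thebibliography}
\end{document}
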